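\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\until}{\mathbin{\mathrm{U}}}

\title{A Short Proof of the PAC Guarantees for Probability-Raising Causes\\
in Uncertain Parametric Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability-raising causes explain why a Markov decision process reaches undesired states. For processes with random parameters, Oura and Ito (2025) give sample-based confidence bounds for such causes and state that a set cover of the samples is exhaustive and nonredundant. Their derivation uses three scenario optimization programs. We give a self-contained proof of about one page. A binomial tail yields the confidence bounds, and nonredundancy holds with probability one because samples avoid null sets. The original statements are false as printed, as two five-state examples show, so we prove them with two corrections. The causes that are counted must be the causes that are certified, and the cover must be chosen among the admissible sets. The corrected theorems hold for every model, sample size, threshold, and confidence level.
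\end{abstract}

\section{Introduction}

Model checking tells us how likely a stochastic system is to fail, but not which of its states make the failure likely. For Markov decision processes (MDPs), \citet{BFPZ,BPZ} answer the second question with \emph{strict probability-raising} (SPR) causes. These are sets of states whose visit increases the probability of failure under every policy. The quality of a cause is measured by its \emph{recall}, the probability that a failing path visits it.

\citet{OI} carry this analysis over to uncertain parametric MDPs (upMDPs), whose parameters are accessible only through samples. Their Theorems 1 and 2 give probably approximately correct (PAC) lower bounds on two probabilities: that a set is a cause, and that a collection contains a cause of optimal recall. Call a set \emph{admissible} if the first bound exceeds a given threshold. Their main result, Theorem 3, concerns a collection $\cC^*$ obtained by covering the samples. It says that $\cC^*$ maximizes the second bound among collections of admissible sets, and that, with confidence $\beta$, removing any members lowers the second probability.

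The only derivation we know is the original one. It sets up three scenario optimization programs and applies two theorems of \citet{CG08,CG11}, each time with a union bound over the number of discarded samples. It also needs seven lemmas, one of which imports a characterization of SPR causes by their individual states.

In this paper, we dispense with both scenario optimization and that characterization. The main observation is that nonredundancy requires no estimate. If members are removed from a minimal cover, the set of parameters that is lost contains a sample. Only finitely many such sets can arise, and almost surely no sample lies in one of measure zero.

We do not prove the three theorems word for word, because they are false in that form. Our contributions, and their exact relation to the printed statements, are the following.
\begin{enumerate}
\item We prove both PAC bounds for every upMDP (Theorems \ref{thm:F} and \ref{thm:R}). \citet{OI} define causes by a condition on the whole set but count them by a condition on single states, taking the two to be equivalent. They are not. Our proof works for either notion, provided it is used throughout. For the second notion, and wherever the two agree, our bounds are exactly the printed ones.
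\item We prove that every minimal cover by admissible sets solves their identification problem, with probability one in place of confidence $\beta$ (Theorem \ref{thm:main}). For the second notion, their $\cC^*$ is such a cover whenever its members are admissible. This condition is necessary, since it is part of the conclusion.
\item We show by examples that neither correction can be omitted (Section \ref{sec:example}).
\end{enumerate}

\section{Preliminaries}

\subsection{Uncertain Parametric Markov Decision Processes}

A parametric MDP is a family $(\cM_u)_{u\in\cV}$ of finite MDPs that share a state set $S$, an initial state $s_0$, and the enabled actions at each state. The set $E$ of states with no enabled action is nonempty, and reaching it is undesired. A path of $\cM_u$ starts in $s_0$ and uses transitions of positive probability in $\cM_u$. The transition graph may depend on $u$. Policies may be randomized and history-dependent, and $\pr^\pi_u$ denotes the path measure of $\cM_u$ under a policy $\pi$.

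A upMDP is a parametric MDP with a distribution $\PP$ on $\cV$. We draw $N\ge1$ independent samples $u_1,\dots,u_N$ from $\PP$ and write $\PP^N$ for their joint law. As is implicit in \citep{OI}, the subsets of $\cV$ defined below are taken to be measurable.

\subsection{Probability-Raising Causality}

Throughout, $C$, $D$, and $T$ are subsets of $S\setminus E$, possibly empty, and $\cC$ and $\cS$ are collections of such subsets. The event $\Diamond X$ says that a path visits $X$. For $c\in C$, the event $\neg C\until c$ says that the path visits $C$ and does so first at $c$.

\begin{definition}[Causes]\label{def:cause}
Consider the following conditions on a set $C$ in $\cM_u$.
\begin{description}
\item[(M)] For each $c\in C$, some policy $\pi$ has $\pr^\pi_u(\neg C\until c)>0$.
\item[(S)] For each $c\in C$ and each $\pi$ with $\pr^\pi_u(\neg C\until c)>0$, we have $\pr^\pi_u(\Diamond E\mid\neg C\until c)>\pr^\pi_u(\Diamond E)$.
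\end{description}
We call $C$ a \emph{setwise cause} if it satisfies (M) and (S). We call it a \emph{statewise cause} if it satisfies (M) and every singleton $\{c\}\subseteq C$ satisfies (S).
\end{definition}

Setwise causes are the SPR causes in Definition 1 of \citep{OI}, and statewise causes are what the counts in that paper test. The two agree on Markov chains: under (M), the Markov property gives $\pr_u(\Diamond E\mid\neg C\until c)=\pr_u(\Diamond E\mid\Diamond c)$ for all $c\in C$. \emph{From now on we fix either notion and call it a cause.}

\begin{definition}[Recall optimality]
The \emph{recall} of $C$ under $\pi$ is $\pr^\pi_u(\Diamond C\mid\Diamond E)$, taken to be $0$ if $\pr^\pi_u(\Diamond E)=0$. A set is \emph{recall-optimal on $\cM_u$ over $\cS$} if it is a cause on $\cM_u$ and, under every policy, its recall is at least that of every $D\in\cS$ that is a cause on $\cM_u$.
\end{definition}

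\begin{definition}[Cause probability and recall-optimal probability]
Let $G(\cC,\cS)$ be the set of $u\in\cV$ for which some member of $\cC$ is recall-optimal on $\cM_u$ over $\cS$. Put
\[
F(C)=\PP\{u: C\text{ is a cause on }\cM_u\},\qquad R(\cC,\cS)=\PP\bigl(G(\cC,\cS)\bigr).
\]
\end{definition}

\section{Problem Setting}

Fix a confidence level $\beta$ and a threshold $\delta$ in $(0,1)$; we suppress both in the notation. The following are Problems 2 and 3 of \citep{OI}.

\begin{problem}\label{prob:bounds}
Compute from the samples numbers $\eta_N(C)$ and $\zeta_N(\cC,\cS)$ such that, for all fixed $C$, $\cC$, and $\cS$,
\[
\PP^N\{F(C)\ge\eta_N(C)\}\ge\beta,\qquad \PP^N\{R(\cC,\cS)\ge\zeta_N(\cC,\cS)\}\ge\beta .
\]
\end{problem}

\begin{problem}\label{prob:cover}
Given such bounds, let $\cS_N=\{C:\eta_N(C)>\delta\}$ be the collection of admissible sets. Compute a collection $\cC$ with the following properties.
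\begin{description}
\item[(PC1)] $\cC\subseteq\cS_N$, and $\cC$ maximizes $\zeta_N(\cdot,\cS_N)$ among the subcollections of $\cS_N$.
\item[(PC2)] With $\PP^N$-probability greater than $\beta$, we have $R(\cC,\cS_N)>R(\cC',\cS_N)$ for all $\cC'\subsetneq\cC$.
\end{description}
\end{problem}

These conditions express exhaustiveness and nonredundancy. In \citep{OI}, the quantifier over $\cC'$ stands outside the probability. Since $\cC$ is random, we put it inside, which is the stronger requirement.

\section{Probability-Raising Causal Identification by Minimal Covers}

Section \ref{sec:bounds} solves Problem \ref{prob:bounds}, Section \ref{sec:cover} solves Problem \ref{prob:cover}, and Section \ref{sec:alg} describes the resulting procedure. The complete proofs are in Appendix \ref{app:proofs}.

\subsection{PAC Guarantees for Fixed Sets and Collections}\label{sec:bounds}

Let $\Pi_u(C)$ be the set of finite paths of $\cM_u$ that visit $C$ and end in $E$.

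\begin{definition}[Covering]\label{def:covers}
A set $C\subseteq T$ \emph{covers $u$ within $T$} if it is a cause on $\cM_u$ and $\Pi_u(D)\subseteq\Pi_u(C)$ for every cause $D\subseteq T$ on $\cM_u$.
\end{definition}

We use the two counts
\begin{align*}
n(C)&=\#\{i: C\text{ is a cause on }\cM_{u_i}\},\\
m(\cC,\cS)&=\#\{i:\text{some member of $\cC$ covers $u_i$ within }\textstyle\bigcup\cS\}.
\end{align*}
For $0\le k<N$, let
\[
B_k(t)=\sum_{i=0}^k\binom Ni(1-t)^it^{N-i}.
\]
This function increases strictly from $0$ to $1$ on $[0,1]$, since $B_k'(t)=N\binom{N-1}{k}(1-t)^kt^{N-1-k}$. As in \citep{OI}, define $t^*(k)\in[0,1]$ by
\begin{equation}\label{eq:tstar}
t^*(0)=(1-\beta)^{1/N},\qquad B_k(t^*(k))=\frac{1-\beta}{N}\quad(0<k<N),\qquad t^*(N)=0,
\end{equation}
and set
\[
\eta_N(C)=t^*\bigl(N-n(C)\bigr),\qquad \zeta_N(\cC,\cS)=t^*\bigl(N-m(\cC,\cS)\bigr).
\]

\begin{theorem}\label{thm:F}
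For every upMDP, $N\ge1$, $\beta\in(0,1]$, and $C$, we have $\PP^N\{F(C)\ge\eta_N(C)\}\ge\beta$.
\end{theorem}

\begin{theorem}\label{thm:R}
For every upMDP, $N\ge1$, $\beta\in(0,1]$, $\cC$, and $\cS$, we have $\PP^N\{R(\cC,\cS)\ge\zeta_N(\cC,\cS)\}\ge\beta$.
\end{theorem}

For statewise causes, $n$ is by definition the count given by condition (11) of \citep{OI}. To compare $m$, we recall the \emph{canonical cause} $K_{T,u}$, a construction due to \citet{BFPZ}:
\[
Z_{T,u}=\{c\in T:\{c\}\text{ satisfies (S) on }\cM_u\},\qquad
K_{T,u}=\{c\in Z_{T,u}:\exists\pi\ \ \pr^\pi_u(\neg Z_{T,u}\until c)>0\}.
\]

\begin{proposition}\label{prop:front}
For statewise causes, $K_{T,u}$ covers $u$ within $T$, and a set $C$ does so if and only if
\begin{equation}\label{eq:test}
C\subseteq Z_{T,u},\qquad C\text{ satisfies (M) on }\cM_u,\qquad \Pi_u(K_{T,u})\subseteq\Pi_u(C).
\end{equation}
\end{proposition}

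Condition \eqref{eq:test} is condition (17) of \citep{OI}. Hence, for statewise causes, $\eta_N$, $\zeta_N$, and $\cS_N$ are exactly the quantities defined there.

\begin{remark}[On the bounds]
The proofs remain valid without the divisor $N$ in \eqref{eq:tstar}, which gives the sharper one-sided bounds of \citet{CP}. We keep it to match \citep{OI}. As there, Theorems \ref{thm:F} and \ref{thm:R} concern sets and collections fixed before sampling. They do not certify $\zeta_N$ for a collection selected from the same samples, and (PC1) does not ask for this.
\end{remark}

\subsection{Exhaustive and Nonredundant Collections of Causes}\label{sec:cover}

A \emph{minimal cover in $\cS$} is an inclusion-minimal collection $\cC\subseteq\cS$ with $m(\cC,\cS)=m(\cS,\cS)$. One always exists, since $\cS$ is finite.

The collection of \citet[(20)--(22)]{OI} is defined for statewise causes. Let $T_N=\bigcup\cS_N$. Then $\cC^*$ is any inclusion-minimal subcollection of $\{K_{T_N,u_1},\dots,K_{T_N,u_N}\}$ whose members cover all samples within $T_N$. It exists by Proposition \ref{prop:front}. Their formula (22) does not repeat the clause (M) of \eqref{eq:test}. We include it because their Remark 3 and Lemma 6 rely on it; it is automatic if the transition graph does not depend on $u$.

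\begin{theorem}\label{thm:main}
For every upMDP, $N\ge1$, and $\delta,\beta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] Every minimal cover $\cC$ in a collection $\cS$ maximizes $\zeta_N(\cdot,\cS)$ among the subcollections of $\cS$. With probability one, simultaneously for all such $\cS$ and $\cC$,
\[
R(\cC,\cS)>R(\cC',\cS)\qquad\text{for all }\cC'\subsetneq\cC.
\]
In particular, every minimal cover in $\cS_N$ solves Problem \ref{prob:cover}.
\item[(b)] For statewise causes, $\zeta_N(\cC^*,\cS_N)=(1-\beta)^{1/N}$, and $\cC^*$ is a minimal cover in every $\cS$ with $\cS_N\cup\cC^*\subseteq\cS\subseteq2^{T_N}$. In particular, it is a minimal cover in $\cS_N$ whenever $\cC^*\subseteq\cS_N$.
\end{enumerate}
\end{theorem}

Thus, for statewise causes, the conclusion of \citep[Theorem 3]{OI} holds whenever $\cC^*\subseteq\cS_N$. Otherwise $\cC^*$ violates (PC1) by definition, although it still satisfies both conditions with $\cS_N\cup\cC^*$ in place of $\cS_N$.

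\subsection{Identification Procedure}\label{sec:alg}

For statewise causes, compute $\cC^*$ and check whether its at most $N$ members are admissible. If so, return it. If not, start from $\cS_N$ and delete members one at a time, as long as some deletion preserves $m(\cdot,\cS_N)$. Since $m(\cdot,\cS_N)$ is monotone, the result is a minimal cover in $\cS_N$. This procedure always solves Problem \ref{prob:cover}, and it departs from $\cC^*$ only when $\cC^*$ is not a solution.

For setwise causes, apply the deletion step directly. Condition (S) can be decided with the single-state test of \citet[Algorithm 2]{BFPZ}: if we add to the state a bit recording an earlier visit to $C$, then $\neg C\until c$ becomes $\Diamond(c,0)$. For either notion, the deletion step may take time exponential in $|S|$.

\section{Examples}\label{sec:example}

\subsection{Setup}

Each of the two corrections is forced by a small model. Both models have states $s_0,c,d,z,e$, where $E=\{e\}$ and $z$ loops forever. We take $N=1000$, $\beta=0.99$, and $\delta=1/2$.

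\paragraph{Model A.} There is a single parameter value. From $s_0$ the process moves to $c$, $d$, and $z$ with probabilities $1/6$, $1/2$, and $1/3$. From $d$ it moves to $c$. There are two actions at $c$. One leads to $e$, and the other leads to $e$ or $z$ with probability $1/2$ each.

\paragraph{Model B.} This is a Markov chain. From $s_0$ it moves to $c$, $d$, and $z$ with probability $1/3$ each. From $c$ and $d$ it moves to $e$ with probabilities $p$ and $q$, respectively, and otherwise to $z$. The parameter $(p,q)$ is uniform on the three values
\[
v_1=(3/4,1/4),\qquad v_2=(1/4,3/4),\qquad v_3=(1/2,1/2).
\]

\subsection{Results}

\paragraph{The two notions of cause cannot be mixed.}
Fix a policy in Model A. Let $x$ and $y$ be the probabilities of reaching $e$ given that the first step leads to $c$ and to $d$, respectively. Then $x,y\in[1/2,1]$ and $\pr(\Diamond e)=x/6+y/2$. Both $\{c\}$ and $\{d\}$ satisfy (S), because
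\[
\pr(\Diamond e\mid\Diamond c)=\tfrac32\,\pr(\Diamond e)>\pr(\Diamond e),\qquad
\pr(\Diamond e\mid\Diamond d)=y>x/6+y/2 .
\]
The set $C=\{c,d\}$ satisfies (M), so it is a statewise cause. However, a history-dependent policy can have $x=1/2$ and $y=1$, and then
\[
\pr(\Diamond e\mid\neg C\until c)=\tfrac12<\tfrac7{12}=\pr(\Diamond e).
\]
So $C$ is not a setwise cause. This refutes Lemma 1 of \citep{OI}, which is quoted there from \citep{BFPZ}.

The printed theorems define $F$ and $R$ setwise but count statewise. Under those definitions, $F(C)=R(\{C\},2^C)=0$, while both lower bounds always equal $(1-\beta)^{1/N}>1/2$. Moreover, $\cS_N=2^C$ and $\cC^*=\{C\}$, so (PC2) fails for $\cC'=\emptyset$. All three printed theorems therefore fail on Model A.

\paragraph{Admissibility cannot be omitted.}
In Model B the two notions agree, and $\pr(\Diamond e)=1/3$ for each parameter. The nonempty causes are $\{c\}$ at $v_1$, $\{d\}$ at $v_2$, and $\{c\}$, $\{d\}$, $\{c,d\}$ at $v_3$.

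By the inequality of \citet{H}, a binomial variable with $N$ trials deviates from its mean by at least $Nr$ in a given direction with probability at most $\exp(-2Nr^2)$. Hence, with probability at least $1-3\exp(-80/9)>0.999$, each $v_i$ is drawn at most $400$ times, and so at least $200$ times. On this event, $k=N-n(C)$ lies in $[200,400]$ for $C=\{c\}$ and $C=\{d\}$, and in $[600,800]$ for $C=\{c,d\}$. For these $k$, we have $t^*(k)>1/2$ exactly when $B_k(1/2)<10^{-5}$. Since $B_{400}(1/2)\le\exp(-20)$ and $B_{600}(1/2)\ge1/2$,
\[
\cS_N=\{\emptyset,\{c\},\{d\}\},\qquad T_N=\{c,d\}.
\]
The only sets that cover $v_1$, $v_2$, and $v_3$ within $T_N$ are $\{c\}$, $\{d\}$, and $\{c,d\}$, respectively. So $\cC^*$ consists of all three, and (PC1) fails because $\{c,d\}\notin\cS_N$. At $v_3$, the two singletons have equal recall and are both recall-optimal over $\cS_N$. Thus $R(\{\{c\},\{d\}\},\cS_N)=1$, and (PC2) fails as well.

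The original proof does not check that $\cC^*\subseteq\cS_N$. It also applies its Lemma 5, which concerns optimality over $2^{T_N}$, to optimality over $\cS_N$.

\section{Related Works}

\subsection{Sampling-Based Verification of Uncertain Systems}

\citet{Cub} and \citet{Bad} verify upMDPs using the scenario approach of \citet{CG08,CG11}, and \citet{OI} follow that route. Lemma \ref{lem:binomial} below is the classical argument behind the intervals of \citet{CP}. \citet{MWW} have already observed that a scenario-based interval for transition probabilities is a weaker form of the Clopper--Pearson interval. Our treatment of Theorems \ref{thm:F} and \ref{thm:R} makes the same replacement, and we claim no new statistical idea.

\subsection{Causal Analysis of Markov Decision Processes}

SPR causes, their recall, and the recall optimality of the canonical cause are due to \citet{BFPZ,BPZ}. The two problems, the counts, and the idea of covering the samples are due to \citet{OI}. Lemma \ref{lem:paths} and Proposition \ref{prop:front} condense the comparison of path sets in their Lemmas 2--5. \citet{OFOH} study the related problem of learning causes in a single unknown MDP. That samples avoid a fixed null set is a standard fact. To our knowledge, its use for (PC2), the formulation for both notions of cause, and the two counterexamples are new.

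\section{Conclusion}

After two necessary corrections, the guarantees for probability-raising causes on upMDPs follow from a binomial tail, an inclusion of path sets, and a finite union of null sets. Nonredundancy then holds almost surely. We leave open whether a minimal cover by admissible sets can always be found in polynomial time.

\appendix

\section{Derivation of the Main Theorems}\label{app:proofs}

\subsection{A Binomial Bound}

\begin{lemma}\label{lem:binomial}
The function $t^*$ is nonincreasing. If $W\subseteq\cV$ is fixed and $X=\#\{i:u_i\notin W\}$, then
\[
\PP^N\{\PP(W)\ge t^*(X)\}\ge\beta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tstar}, $(1-\beta)/N\le B_k(t^*(k))\le1-\beta$ for $0\le k<N$. If $k+1<N$, then
\[
B_{k+1}(t^*(k))\ge B_k(t^*(k))\ge(1-\beta)/N=B_{k+1}(t^*(k+1)),
\]
so $t^*(k)\ge t^*(k+1)$. Together with $t^*(N)=0$, this proves the first claim.

Let $p=\PP(W)$. If no $k$ has $p<t^*(k)$, the second claim is trivial. Otherwise let $k$ be the largest such index. Then $k<N$, and since $X$ is binomial with parameters $N$ and $1-p$,
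\[
\PP^N\{p<t^*(X)\}\le\PP^N\{X\le k\}=B_k(p)\le B_k(t^*(k))\le1-\beta.\qedhere
\]
\end{proof}

\subsection{Derivation of Theorems \ref{thm:F} and \ref{thm:R}}

\begin{lemma}\label{lem:paths}
Suppose that $C$ covers $u$ within $\bigcup\cS$.
\begin{enumerate}
\item[(i)] $C$ is recall-optimal on $\cM_u$ over $\cS$.
\item[(ii)] If $C\in\cS$, then every $D\in\cS$ that is recall-optimal on $\cM_u$ over $\cS$ also covers $u$ within $\bigcup\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
The recall of a set $D$ is $\pr^\pi_u(\Pi_u(D))/\pr^\pi_u(\Diamond E)$, or $0$ if the denominator vanishes. Every cause $D\in\cS$ has $\Pi_u(D)\subseteq\Pi_u(C)$, which gives (i).

For (ii), take the policy that chooses uniformly among the enabled actions. It gives every finite path of $\cM_u$ positive probability. If $\Pi_u(D)\subsetneq\Pi_u(C)$, then $D$ would have smaller recall than the cause $C\in\cS$ under this policy. Hence $\Pi_u(D)=\Pi_u(C)$, and $D$ covers $u$.
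\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:F} and \ref{thm:R}]
For Theorem \ref{thm:F}, apply Lemma \ref{lem:binomial} to $W=\{u:C\text{ is a cause on }\cM_u\}$. For Theorem \ref{thm:R}, apply it to the set $W$ of parameters that some member of $\cC$ covers within $\bigcup\cS$. Then $X=N-m(\cC,\cS)$, and $R(\cC,\cS)\ge\PP(W)$ by Lemma \ref{lem:paths}(i).
\end{proof}

\subsection{Derivation of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
A minimal cover in $\cS$ maximizes $m(\cdot,\cS)$ among the subcollections of $\cS$. Since $t^*$ is nonincreasing, it also maximizes $\zeta_N(\cdot,\cS)$.

As $\cC$, $\cC'$, and $\cS$ range over all collections, the sets
\begin{equation}\label{eq:diff}
G(\cC,\cS)\setminus G(\cC',\cS)
\end{equation}
form a finite family that does not depend on the samples. The union of its $\PP$-null members is null. So, with probability one, every set \eqref{eq:diff} that contains a sample has positive measure.

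Assume this event. Let $\cC$ be a minimal cover in $\cS$, and let $\cC'\subsetneq\cC$. By minimality, some sample $u_j$ is covered within $\bigcup\cS$ by a set $C\in\cC\subseteq\cS$ but by no member of $\cC'$. Then $u_j\in G(\cC,\cS)$ by Lemma \ref{lem:paths}(i), and $u_j\notin G(\cC',\cS)$ by Lemma \ref{lem:paths}(ii). Thus \eqref{eq:diff} has positive measure. Since $G(\cC',\cS)\subseteq G(\cC,\cS)$, this measure is $R(\cC,\cS)-R(\cC',\cS)$.
\end{proof}

This solves Problem \ref{prob:cover}. It remains to recover the count and the collection of \citep{OI}.

\begin{proof}[Proof of Proposition \ref{prop:front}]
Write $Z=Z_{T,u}$ and $K=K_{T,u}$. The statewise causes contained in $T$ are the subsets of $Z$ that satisfy (M). The set $K$ is one of them, since $\neg Z\until c$ implies $\neg K\until c$ for $c\in K$. The first state of $Z$ on any path belongs to $K$, so $\Pi_u(D)\subseteq\Pi_u(Z)=\Pi_u(K)$ for every $D\subseteq Z$. Hence $K$ covers $u$, and a cause $C\subseteq T$ does so exactly when $\Pi_u(K)\subseteq\Pi_u(C)$.
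\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By the definition of $\cC^*$, the count $m(\cdot,\cS_N)$ equals $N$ at $\cC^*$ and is smaller at every proper subcollection. In particular, $\zeta_N(\cC^*,\cS_N)=t^*(0)=(1-\beta)^{1/N}$. If $\cS_N\cup\cC^*\subseteq\cS\subseteq2^{T_N}$, then $\bigcup\cS=T_N$, so $m(\cdot,\cS)=m(\cdot,\cS_N)$. Since $\cC^*\subseteq\cS$ and no count exceeds $N$, the collection $\cC^*$ is a minimal cover in $\cS$.
\end{proof}

\end{document}
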